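\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Batches of Customers and Limits of Random Matrix Products in Acyclic Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Krivulin's theorems on the existence of, and bounds
on, the limiting matrix of the $(\max,+)$-products that describe acyclic
fork-join networks with infinite buffers. The service times at each node are
assumed to be nonnegative and i.i.d.\ with finite mean. Their variances may be
infinite, and the dependence between nodes is arbitrary. Dividing the customers
into a fixed number of batches places each finite entry of the product between
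two bounds. Their growth rates follow from the ordinary law of large numbers
and can be made arbitrarily close. This gives the limit together with its
value, without the subadditive ergodic theorem or estimates of extreme values.
\\

\textit{Key-Words:} $(\max,+)$-algebra, limiting matrix, fork-join network,
law of large numbers, cycle time
\end{abstract}

\section{Introduction}

We study the product $A_{k}$ of the first $k$ random transition matrices of an
acyclic fork-join network with infinite buffers. The service times at each node
are nonnegative and i.i.d.\ with finite mean. Krivulin
\cite[Theorems~6 and~7]{Krivulin2001} showed that $A_{k}/k$ and its expectation
tend to a nonrandom matrix, and gave two-sided bounds on that matrix when the
variances are finite. His proof uses five algebraic lemmas, Kingman's
subadditive ergodic theorem \cite{Kingman1973}, and estimates of expected
maxima \cite{Gumbel1954,Hartley1954}.

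We derive both theorems from one count. A finite entry of $A_{k}$ is the largest
total service time along a route that changes its node at most $p$ times, where
$p$ is the number of arcs in a longest path of the network. If the customers
are divided into $m$ consecutive batches, the route meets at most $m+p$
combinations of a node and a batch. Each of them holds about $k/m$ service
times of a single node. Thus the entry grows at most $1+p/m$ times as fast as
the work of the slowest node available to the route. It also grows at least as
fast as that work, and letting $m\to\infty$ finishes the proof. The argument
identifies the limit and needs no variances. The only limit theorem it quotes
is the strong law of large numbers, which is the statement itself for a network
of one node.

The value of the cycle time is known, and our contribution is the proof. For
stationary ergodic matrices, this value follows from the decomposition into
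strongly connected components due to Baccelli and Liu (see
\cite{Baccelli1992} and \cite[Theorem~3.3]{Merlet2008}), which builds on
Kingman's theorem. Krivulin and Nevzorov \cite{KrivulinNevzorov2001} obtained
it for tandem queues with finite moments of an order greater than one, by
combining routes with Kingman's theorem and maximal inequalities. An extension
to triangular matrices is stated in \cite[Theorem~4]{Krivulin2009}. There are
also sample-path methods for related problems, such as fluid approximation
\cite{Chen1991} and induction over the indices of an ordinary triangular matrix
(see \cite[Section~2]{Rastegar2026}). They rely on estimates that are uniform
over time intervals, and convergence of expectations takes a further argument.
The proof below has neither such estimates nor an induction over nodes. Its
bounds involve a fixed number of sums, so both kinds of convergence come from
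the same step.

The ingredients have earlier sources as well. The route formula is standard for
queues in series \cite{Glynn1991,KrivulinNevzorov2001}, and grouping into
blocks is a familiar device in queueing theory and last-passage percolation
(see, e.g., \cite{BaccelliFoss2004,Martin2004}). The closest predecessor of our
main inequality is \cite[Lemma~5]{Krivulin2000}, which treats the customers one
at a time and in general leaves a gap between its lower and upper growth rates.
Our observation is that a bound of this kind, taken entrywise and applied to
batches, closes the gap and makes a separate existence proof unnecessary.

\section{The Network and Its Algebraic Model}

Let the nodes $1,\ldots,n$ of a directed acyclic graph be single-server
first-come, first-served queues with infinite buffers. A node begins its $k$th
service once it has finished the previous one and each of its immediate
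predecessors has finished its own $k$th service. At node $v$, this service
takes a random time $\tau_{vk}\geq0$ and ends at the epoch $x_{v}(k)$.

We use the notation of \cite{Krivulin2001}. Put $\varepsilon=-\infty$,
$x\oplus y=\max(x,y)$ and $x\otimes y=x+y$. For matrices, define
$$
(X\oplus Y)_{ij}=\max(X_{ij},Y_{ij}),
\qquad
(X\otimes Y)_{ij}=\max_{v}(X_{iv}+Y_{vj}).
$$
Diagonal matrices have $\varepsilon$ off the diagonal. Powers refer to
$\otimes$, with $X^{0}=\mathrm{diag}(0,\ldots,0)$, and $\|X\|$ is the largest
entry of a matrix or vector $X$. Inequalities, limits, expectations and
division by $k$ are entrywise, with
$\varepsilon/k=\E[\varepsilon]=\max\emptyset=\varepsilon$.

Let $G_{ij}=0$ if $(i,j)$ is an arc, and $G_{ij}=\varepsilon$ otherwise. We
count a single node as a path with no arcs, and denote by $p$ the largest
number of arcs in a path. With
$\T_{k}=\mathrm{diag}(\tau_{1k},\ldots,\tau_{nk})$, the vector
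$\bm{x}(k)=(x_{1}(k),\ldots,x_{n}(k))^{T}$ obeys the equation
\cite{Krivulin2000}
\begin{equation}\label{E-MODEL}
\bm{x}(k)=A(k)\otimes\bm{x}(k-1),
\qquad
A(k)=\bigoplus_{r=0}^{p}(\T_{k}\otimes G^{T})^{r}\otimes\T_{k},
\end{equation}
which we take as the definition of the model. The objects of interest are the
product and the cycle time
$$
A_{k}=A(k)\otimes\cdots\otimes A(1),
\qquad
\gamma=\lim_{k\to\infty}\|\bm{x}(k)\|/k.
$$

\section{Routes and Matrix Products}

Let $V_{ij}$ be the set of nodes that lie on some path from $i$ to $j$,
endpoints included. In particular, $V_{ii}=\{i\}$.

A \emph{route} is a finite sequence of pairs $(v,t)$, made of a node and a
customer number, in which each step has one of the forms
$$
(v,t)\to(v,t+1),
\qquad
(v,t)\to(w,t)\quad\text{with $(v,w)$ an arc}.
$$
Its \emph{weight} is the sum of $\tau_{vt}$ over its pairs. Since the graph is
acyclic, a route from $(i,1)$ to $(j,k)$ repeats no pair and has at most $p$
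steps of the second form. All its nodes belong to $V_{ij}$.

\begin{lemma}\label{L-ROUTE}
The entry $(A_{k}^{T})_{ij}$ is the largest weight of a route from $(i,1)$ to
$(j,k)$. It equals $\varepsilon$ if $V_{ij}$ is empty.
\end{lemma}

\begin{proof}
By (\ref{E-MODEL}), we have
$A^{T}(t)=\bigoplus_{r=0}^{p}\T_{t}\otimes(G\otimes\T_{t})^{r}$. The $(u,w)$
entry of this matrix is the maximum of $\sum_{v\in P}\tau_{vt}$ over the paths
$P$ from $u$ to $w$. Hence the $(i,j)$ entry of
$A_{k}^{T}=A^{T}(1)\otimes\cdots\otimes A^{T}(k)$ is the maximum of
$\sum_{t=1}^{k}\sum_{v\in P_{t}}\tau_{vt}$ over the paths $P_{1},\ldots,P_{k}$
that lead from $i$ to $j$ when joined end to end. The pairs $(v,t)$ with
$v\in P_{t}$, listed in order, form a route from $(i,1)$ to $(j,k)$, and every
such route arises in this way.
\end{proof}

\section{Batches of Customers and Deterministic Bounds}

Fix $i$ and $j$ with $V_{ij}\neq\emptyset$. Divide the customers $1,\ldots,ml$
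into $m$ consecutive batches of size $l$, and let
$$
W_{m}(l)=\max_{v\in V_{ij}}\ \max_{1\leq b\leq m}\
\sum_{t=(b-1)l+1}^{bl}\tau_{vt}
$$
be the largest amount of work that one batch brings to one node of $V_{ij}$.

\begin{lemma}\label{L-BATCH}
For any nonnegative service times and all integers $k,m\geq1$,
\begin{equation}\label{I-BATCH}
W_{1}(k)\leq(A_{k}^{T})_{ij}\leq(m+p)\,W_{m}(\lceil k/m\rceil).
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{L-ROUTE}. For each $v\in V_{ij}$, there is a route that
goes from $(i,1)$ to $(v,1)$, then to $(v,k)$, and then to $(j,k)$. Its weight
is at least $\tau_{v1}+\cdots+\tau_{vk}$, which proves the lower bound.

For the upper bound, take $l=\lceil k/m\rceil$, so that the $m$ batches cover
the customers $1,\ldots,k$. Call a \emph{cell} the set of pairs $(v,t)$ with a
given node $v\in V_{ij}$ and with $t$ in a given batch. A route from $(i,1)$ to
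$(j,k)$ changes its node at most $p$ times and its batch at most $m-1$ times,
so it meets at most $m+p$ cells. As it repeats no pair and the service times
are nonnegative, each cell contributes at most $W_{m}(l)$ to its weight.
\end{proof}

\section{Evaluation of the Limiting Matrix and the Cycle Time}

We use the strong law of large numbers in the following form
\cite[Section~14.5]{Williams1991}: if $\xi_{1},\xi_{2},\ldots$ are i.i.d.\ and
integrable, then $(\xi_{1}+\cdots+\xi_{k})/k\to\E[\xi_{1}]$ with probability~1
and in $L^{1}$.

The first theorem is \cite[Theorem~6]{Krivulin2001} with the limit made
explicit. It assumes no relation between the service times of different nodes,
not even joint stationarity.

\begin{theorem}\label{T-LIMIT}
Suppose that for each node $v$, the service times
$\tau_{v1},\tau_{v2},\ldots$ are nonnegative and i.i.d.\ with mean
$\mu_{v}<\infty$. Then
$$
\lim_{k\to\infty}A_{k}^{T}/k=A^{T}\quad\text{with probability 1},
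\qquad
\lim_{k\to\infty}\E[A_{k}^{T}]/k=A^{T},
$$
where $A$ is the nonrandom matrix given by
$(A^{T})_{ij}=\max_{v\in V_{ij}}\mu_{v}$.
\end{theorem}

\begin{proof}
Fix $i$ and $j$. If $V_{ij}$ is empty, all the entries in question equal
$\varepsilon$. Otherwise, put $a=\max_{v\in V_{ij}}\mu_{v}$ and
$S_{v}(k)=\tau_{v1}+\cdots+\tau_{vk}$, with $S_{v}(0)=0$. For fixed $v$ and
$b$, the law of large numbers gives, as $l\to\infty$,
$$
\frac{S_{v}(bl)-S_{v}((b-1)l)}{l}\to b\mu_{v}-(b-1)\mu_{v}=\mu_{v}
$$
with probability~1 and in $L^{1}$. Both kinds of convergence pass to the
maximum of a fixed number of terms, because
$|\max_{r}y_{r}-\max_{r}z_{r}|\leq\sum_{r}|y_{r}-z_{r}|$. Thus
$W_{m}(l)/l\to a$ in both senses for each $m$.

Now divide (\ref{I-BATCH}) by $k$. Since $\lceil k/m\rceil/k\to1/m$, with
probability~1 we have for all $m$
$$
a\leq\liminf_{k\to\infty}\frac{(A_{k}^{T})_{ij}}{k}
\leq\limsup_{k\to\infty}\frac{(A_{k}^{T})_{ij}}{k}
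\leq\Big(1+\frac{p}{m}\Big)a.
$$
Taking expectations in (\ref{I-BATCH}) first gives the same inequalities for
$\E[(A_{k}^{T})_{ij}]$. Letting $m\to\infty$ proves both limits.
\end{proof}

The bounds of \cite[Theorem~7]{Krivulin2001} now follow without the assumption
of finite variances made there.

\begin{theorem}\label{T-BOUNDS}
With the assumptions of Theorem~\ref{T-LIMIT},
$$
\E[\T_{1}]\leq A^{T}\leq
\E\Bigg[\bigoplus_{0\leq r+s\leq p}G^{r}\otimes\T_{1}\otimes G^{s}\Bigg],
$$
where $r$ and $s$ range over nonnegative integers.
\end{theorem}

\begin{proof}
The diagonal matrix $\E[\T_{1}]$ has the same diagonal as $A^{T}$, which gives
the left inequality. The $(i,j)$ entry of $G^{r}\otimes\T_{1}\otimes G^{s}$ is
the maximum of $\tau_{v1}$ over the nodes $v$ for which there is a path of $r$
arcs from $i$ to $v$ and a path of $s$ arcs from $v$ to $j$. The right
inequality therefore reads
$$
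\max_{v\in V_{ij}}\E[\tau_{v1}]\leq\E\Big[\max_{v\in V_{ij}}\tau_{v1}\Big],
$$
and this holds by monotonicity of expectation.
\end{proof}

Finally, we recover the bounds of \cite[Lemma~8]{Krivulin2001}, together with
the known fact that the lower one is attained.

\begin{lemma}\label{L-CYCLE}
With the assumptions of Theorem~\ref{T-LIMIT} and any finite initial vector
$\bm{x}(0)$, the cycle time exists with probability~1 and satisfies
$$
\gamma=\|\E[\T_{1}]\|\leq
\Bigg\|\E\Bigg[\bigoplus_{0\leq r+s\leq p}
G^{r}\otimes\T_{1}\otimes G^{s}\Bigg]\Bigg\|.
$$
\end{lemma}

\begin{proof}
Since $\bm{x}(k)=A_{k}\otimes\bm{x}(0)$, the numbers $\|\bm{x}(k)\|$ and
$\|A_{k}\|$ differ by at most $\max_{v}|x_{v}(0)|$. Theorem~\ref{T-LIMIT} then
gives $\gamma=\|A\|=\max_{v}\mu_{v}=\|\E[\T_{1}]\|$, and the inequality follows
from Theorem~\ref{T-BOUNDS}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Krivulin2001}
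N.~K. Krivulin, ``Products of random matrices and queueing system performance
evaluation,'' in \emph{Proc. 4th St.~Petersburg Workshop on Simulation},
pp.~304--309. St.~Petersburg, 2001. arXiv:1212.5291.

\bibitem{Kingman1973}
J.~F.~C. Kingman, ``Subadditive ergodic theory,'' \emph{Ann. Probab.}
\textbf{1} (1973) 883--899.

\bibitem{Gumbel1954}
E.~J. Gumbel, ``The maxima of the mean largest value and of the range,''
\emph{Ann. Math. Statist.} \textbf{25} (1954) 76--84.

\bibitem{Hartley1954}
H.~O. Hartley and H.~A. David, ``Universal bounds for mean range and extreme
observation,'' \emph{Ann. Math. Statist.} \textbf{25} (1954) 85--99.

\bibitem{Baccelli1992}
F.~Baccelli, ``Ergodic theory of stochastic Petri networks,''
\emph{Ann. Probab.} \textbf{20} (1992) 375--396.

\bibitem{Merlet2008}
G.~Merlet, ``Cycle time of stochastic max-plus linear systems,''
\emph{Electron. J. Probab.} \textbf{13} (2008) 322--340. arXiv:0712.2559.

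\bibitem{KrivulinNevzorov2001}
N.~K. Krivulin and V.~B. Nevzorov, ``On evaluation of the mean service cycle
time in tandem queueing systems,'' in \emph{Applied Statistical Science V},
pp.~145--155. Nova Science, Huntington, NY, 2001. arXiv:1212.5309.

\bibitem{Krivulin2009}
N.~K. Krivulin, ``Evaluation of Lyapunov exponent in generalized linear
dynamical models of queueing networks,'' in \emph{Proc. MATHMOD 09 Vienna},
pp.~706--717. ARGESIM, Vienna, 2009. arXiv:1212.6069.

\bibitem{Chen1991}
H.~Chen and A.~Mandelbaum, ``Discrete flow networks: bottleneck analysis and
fluid approximations,'' \emph{Math. Oper. Res.} \textbf{16} (1991) 408--446.

\bibitem{Rastegar2026}
R.~Rastegar, ``Lyapunov exponents for sparsely coupled linear cocycles,''
preprint, 2026. arXiv:2602.08147.

\bibitem{Glynn1991}
P.~W. Glynn and W.~Whitt, ``Departures from many queues in series,''
\emph{Ann. Appl. Probab.} \textbf{1} (1991) 546--572.

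\bibitem{BaccelliFoss2004}
F.~Baccelli and S.~Foss, ``Moments and tails in monotone-separable stochastic
networks,'' \emph{Ann. Appl. Probab.} \textbf{14} (2004) 612--650.

\bibitem{Martin2004}
J.~B. Martin, ``Limiting shape for directed percolation models,''
\emph{Ann. Probab.} \textbf{32} (2004) 2908--2937.

\bibitem{Krivulin2000}
N.~K. Krivulin, ``Algebraic modelling and performance evaluation of acyclic
fork-join queueing networks,'' in \emph{Advances in Stochastic Simulation
Methods}, pp.~63--81. Birkh\"auser, Boston, 2000. arXiv:1212.4648.

\bibitem{Williams1991}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press,
Cambridge, 1991.

\end{thebibliography}

\end{document}
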